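\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\av}{av}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Douglas--Rachford Splitting for Generalized DC Programming without Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study two Douglas--Rachford algorithms of Yao, Jolaoso, Shehu and Yao for minimizing $f+g-h$ in a real Hilbert space, where $\nabla h$ is $L$-Lipschitz. Their convergence theorem requires a stationary point and a common strong convexity modulus $\rho>L/2$ for $f$ and $g$. We remove the first hypothesis and weaken the second to $\rho_f+\rho_g>L$, for an explicit range of variable relaxation parameters. The proximal iterates converge strongly to the minimizer whenever the problem is feasible, and to the solution of the nearest feasible problem whenever that problem exists. The squared error of the last iterate is $O(\delta(n)+1/n)$, where $\delta(n)$ is the gap of the quadratic penalty method with parameter $n$. Examples show that the condition on the moduli and the rate are both sharp.
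\end{abstract}

\section{Introduction}

This paper concerns the generalized DC program
\begin{equation}\label{P}
\min_{x\in H}\ p(x):=f(x)+g(x)-h(x)
\end{equation}
on a real Hilbert space $H$. The functions $f,g:H\to(-\infty,+\infty]$ are proper, lower semicontinuous and strongly convex with moduli $\rho_f,\rho_g\ge0$, where modulus $0$ means convex. The function $h:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient.

Chuang, He and Zhang \cite{CHZ} treated \eqref{P} by the iteration
\begin{equation}\label{UDR}
\begin{cases}
y_n=\prox_{\beta f}(x_n),\\
z_n=\prox_{\beta g}\big(2y_n-x_n+\beta\nabla h(y_n)\big),\\
x_{n+1}=x_n+\kappa_n(z_n-y_n),
\end{cases}
\end{equation}
which is the Davis--Yin scheme \cite{DY} with a concave smooth term. Hu and Dong \cite{HD} added deviations, and Dixit, Gautam and Grad \cite{DGG} recently studied inertial versions. Yao, Jolaoso, Shehu and Yao \cite{YJSY} introduced two versions with memory, recalled below as Algorithms \ref{A1} and \ref{A2}. Their main result \cite[Theorems 3.3 and 3.5]{YJSY} is the weak convergence of $\{x_n\}$ to a fixed point of \eqref{UDR}, provided that
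\begin{equation}\label{old}
\text{a stationary point exists},\quad \rho_f=\rho_g=\rho>L/2,\quad 0<a\le\kappa_n\le b<2 .
\end{equation}
Their proof also gives strong convergence of $\{y_n\}$ and $\{z_n\}$, and a residual bound for the best iterate.

These analyses measure the distance to a fixed point. A fixed point need not exist, although $p$ is strongly convex when $\rho_f+\rho_g>L$. For instance, on $\mathbb R$ take $f(x)=x^2-\sqrt x$ with domain $[0,\infty)$, $g(x)=x^2$ with domain $(-\infty,0]$, and $h(x)=x^2/2$. The minimizer is $0$, but $\partial f(0)=\emptyset$.

The closest results without fixed points concern convex methods with no concave term. Ryu, Liu and Yin \cite{RLY} studied objective values and infeasibility detection for the classical Douglas--Rachford method. For inconsistent problems, Bauschke and Moursi \cite{BM} proved weak convergence of $\{y_n\}$, and Burachik et al.\ \cite{BCKMS} proved strong convergence under uniform monotonicity. Both assume that a shifted optimality inclusion has a solution. Convergence without multipliers is known for Dykstra's method \cite{BD}, for ADMM on linear inverse problems \cite{JJLW}, and for the augmented Lagrangian method on possibly infeasible problems \cite{ACT}.

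\medskip\noindent\textbf{Contribution.} We leave the algorithms of \cite{YJSY} unchanged and prove the following.
\begin{itemize}
\item The sequences $\{y_n\}$ and $\{z_n\}$ converge strongly as soon as the distance between $\dom f$ and $\dom g$ is attained. Neither \eqref{P} nor a shifted problem needs a stationary point. The sequence $\{x_n\}$ converges weakly if a stationary point exists, and $\|x_n\|\to\infty$ otherwise (Theorems \ref{main} and \ref{second}).
\item It suffices that $\rho_f+\rho_g>L$, and this condition is sharp. If the functions are labelled so that $\rho_f\le\rho_g$, then every $\beta>0$ is allowed with $b\le3/2$, although the iteration map may fail to be nonexpansive. For equal moduli the range is $b<2+\beta\rho$, so \eqref{old} is a special case.
\item We bound the error of the last iterate by a penalty gap $\delta(n)$. On every feasible problem without a stationary point, $\delta(n)$ is also the exact order of the averaged objective error (Theorem \ref{exact}).
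\end{itemize}

Several ingredients have antecedents. For $h=0$ and solvable inclusions, the range $2+\beta\rho$ appears in Monteiro and Sim \cite{MS}. Nilsson, \AA kerman and Giselsson \cite{NAG} use function values to handle unequal stepsizes, and our potential $W$ plays a similar role for unequal moduli. Our merit function $E$ is related to the Douglas--Rachford envelope \cite{PSB}. Summing monotonicity inequalities over time shifts goes back to Zames and Falb \cite{ZF}. Two-sided rate estimates are modelled on converse results in regularization theory \cite{Neu}. The main new step is Lemma \ref{key}, which proves summability of the residuals without a fixed point and without nonexpansiveness.

\medskip\noindent\textbf{Organization.} Section \ref{S2} fixes the assumptions and introduces the penalty gap. Section \ref{S3} contains the algorithms and the convergence proofs. Section \ref{S4} gives the examples showing sharpness, and Section \ref{S5} lists what remains open.

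\section{Preliminaries}\label{S2}

We write $\iota_U$ for the indicator function of $U$ and $P_U$ for the projection onto $U$. The notation $A_n\asymp B_n$ means that $A_n/B_n$ lies between two positive constants for large $n$. The following facts are in \cite{BC}.

\begin{lem}\label{facts}
\begin{enumerate}
\item[(i)] $\partial f$ is $\rho_f$-strongly monotone, and its graph is sequentially closed for strong convergence of the points and weak convergence of the subgradients. The same holds for $\partial g$ with $\rho_g$.
\item[(ii)] $\prox_f$ is firmly nonexpansive and $(1+\rho_f)^{-1}$-Lipschitz. It is the gradient of the convex function $\psi:=(f+\frac12\|\cdot\|^2)^*$.
\item[(iii)] If $L'>L$, then $\ip{\nabla h(y)-\nabla h(y')}{y-y'}\ge\|\nabla h(y)-\nabla h(y')\|^2/L'$.
\item[(iv)] (Opial) Let $K\neq\emptyset$. If $\|s_n-u\|$ converges for each $u\in K$ and all weak cluster points of $\{s_n\}$ lie in $K$, then $\{s_n\}$ converges weakly to a point of $K$.
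\end{enumerate}
\end{lem}

\begin{dfn}
The set of stationary points is $\Omega:=\{x:\nabla h(x)\in\partial f(x)+\partial g(x)\}$. For $u\in H$ put
\begin{equation}\label{yz}
y=\prox_{\beta f}(u),\quad z=\prox_{\beta g}\big(2y-u+\beta\nabla h(y)\big),\quad R(u)=y-z,
\end{equation}
and let $\Gamma_\beta:=\{u:R(u)=0\}$.
\end{dfn}

The map $R$ is Lipschitz. The points $y,z$ in \eqref{yz} are characterized by
\begin{equation}\label{opt}
u-y\in\beta\partial f(y),\qquad 2y-u+\beta\nabla h(y)-z\in\beta\partial g(z).
\end{equation}
In particular, $\Gamma_\beta\ne\emptyset$ if and only if $\Omega\neq\emptyset$.

Let $d$ be the element of least norm in the closure of $\dom f-\dom g$. Then
\begin{equation}\label{sep}
\ip{d}{y-z-d}\ge0\qquad(y\in\dom f,\ z\in\dom g).
\end{equation}

\begin{asm}\label{asm}
\begin{enumerate}
\item[(i)] $\rho_f+\rho_g>L$.
\item[(ii)] $0<a\le\kappa_n\le b<\bar\kappa$, where
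\[
\bar\kappa:=\Big(2+\frac{\beta(3\rho_g-\rho_f)}2\Big)\min\Big\{1,\frac{1+\beta\rho_f}{1+\beta\rho_g}\Big\}.
\]
\item[(iii)] $d\in\dom f-\dom g$.
\end{enumerate}
\end{asm}

\begin{rem}
Condition (iii) holds with $d=0$ whenever $p\not\equiv+\infty$. If $\rho_f=\rho_g=\rho$, then $\bar\kappa=2+\beta\rho$, so \eqref{old} implies Assumption \ref{asm}.

If $\rho_f\le\rho_g$, then $\bar\kappa>3/2$ for every $\beta$. Indeed, with $X=1+\beta\rho_f$ and $Y=1+\beta\rho_g$ we have $\bar\kappa=X(3Y-X+2)/(2Y)$. This is concave in $X\in[1,Y]$ and exceeds $3/2$ at both ends.
\end{rem}

Assumption \ref{asm} is in force until the end of Section \ref{S3}. The function $f+g(\cdot-d)-h$ is then proper, lower semicontinuous and strongly convex. Let $x^*$ be its minimizer and $p^*$ its minimum. For a feasible problem these are the solution and the value of \eqref{P}.

\begin{dfn}
With $F(y,z):=f(y)+g(z)-h(y)$, the penalty gap is
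\[
\delta(t):=p^*-\inf_{y,z\in H}\big\{F(y,z)+t\|y-z-d\|^2\big\}\ \ge0 .
\]
\end{dfn}

The function $\frac L2\|\cdot\|^2-h$ is convex. By (i), the form $(\rho_f-L)\|y\|^2+\rho_g\|z\|^2+2A\|y-z\|^2$ is positive definite for large $A$. We can therefore fix $A,\mu>0$ such that
\[
\Phi(y,z):=F(y,z)-p^*+A\|y-z-d\|^2
\]
is $4\mu$-strongly convex on $H\times H$. Its subdifferential is $\partial f\times\partial g$ plus the gradient of its smooth terms. On the set $\{y-z=d\}$ it has minimum $0$, attained at $(x^*,x^*-d)$. Put
\[
D(\xi):=\sup_{y,z}\big\{\ip{\xi}{y-z-d}-\Phi(y,z)\big\}\ \ge0 .
\]

\begin{lem}\label{gap}
\begin{enumerate}
\item[(i)] $\delta(t+A)=\min_\xi\{D(\xi)+\|\xi\|^2/(4t)\}$ for $t>0$.
\item[(ii)] $\delta(t)$ decreases to $0$, and $t\delta(t+A)$ is nondecreasing. Hence $\delta(ct)\asymp\delta(t)$ for each $c>0$.
\item[(iii)] If $\Omega\ne\emptyset$, then $\delta(t)=O(1/t)$. If $d=0$ and $\Omega=\emptyset$, then $t\delta(t)\to\infty$.
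\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $\ip{\xi}{r}+\|\xi\|^2/(4t)\ge-t\|r\|^2$, every $\xi$ gives a value at least $\delta(t+A)$. Let $(y_t,z_t)$ minimize $\Phi+t\|y-z-d\|^2$, and put $r_t=y_t-z_t-d$. For $\xi=-2tr_t$ this pair attains the supremum defining $D(\xi)$, and equality holds.

(ii) The monotonicity claims follow from the definition and from (i). Since $\Phi(y_t,z_t)+t\|r_t\|^2\le0$, the pairs $(y_t,z_t)$ are bounded and $r_t\to0$. Their weak cluster points satisfy $y-z=d$, so $\liminf\Phi(y_t,z_t)\ge0$. Now use $\delta(t+A)\le-\Phi(y_t,z_t)$.

(iii) In both cases $d=0$, and $\Omega\subset\{x^*\}$ by convexity of $p$. The equation $D(\xi)=0$ means that $\xi+\nabla h(x^*)\in\partial f(x^*)$ and $-\xi\in\partial g(x^*)$. So $D$ has a zero exactly when $\Omega\ne\emptyset$, and a zero gives $\delta(t)=O(1/t)$ by (i). Conversely, if $t\delta(t+A)$ is bounded, then the minimizers in (i) are bounded, and any weak cluster point as $t\to\infty$ is a zero of $D$.
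\end{proof}

\section{The Algorithms and Their Convergence}\label{S3}

\begin{alg}[{\cite[Algorithm 1]{YJSY}}]\label{A1}
Take $\beta>0$, $\theta\ge0$ and $x_0,v_0\in H$. For $n\ge0$ compute
\[
\begin{cases}
u_n=\frac1{1+\theta}x_n+\frac\theta{1+\theta}v_n,\\
y_n=\prox_{\beta f}(u_n),\\
z_n=\prox_{\beta g}\big(2y_n-u_n+\beta\nabla h(y_n)\big),\\
x_{n+1}=u_n-\kappa_nR_n,\quad\text{where } R_n=y_n-z_n,\\
v_{n+1}=\frac1{1+\theta}x_{n+1}+\frac\theta{1+\theta}v_n .
\end{cases}
\]
\end{alg}

\begin{rem}
The choice $\theta=0$ gives \eqref{UDR}. Multiplying $f,g,h$ by $\beta$ reduces the algorithm to $\beta=1$ and replaces $\delta(t)$ by $\beta\delta(t/\beta)\asymp\delta(t)$. We therefore take $\beta=1$ in the lemmas and proofs of this section. The letter $C$ denotes constants that depend only on the problem, the parameters and the starting points.
\end{rem}

We first record the properties of the linear part of the algorithm. Put
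\begin{gather*}
\pi=\frac1{1+\theta+\theta^2},\qquad \chi=(1+\theta)\pi\le1,\qquad \gamma_n=\chi\kappa_n,\qquad t_n=\sum_{l<n}\gamma_l,\\
s_n=\pi x_n+(1-\pi)v_n,\qquad e_n=x_n-v_n,\\
\nu=\max\Big\{1,\frac{1+\rho_g}{1+\rho_f}\Big\},\qquad k=\frac{\nu b}2 .
\end{gather*}

\begin{lem}\label{lin}
Let $u_n,x_n,v_n$ follow the updates of Algorithm \ref{A1} with an arbitrary input sequence $\{R_n\}$.
\begin{enumerate}
\item[(i)] We have $s_{n+1}=s_n-\gamma_nR_n$ and $\max\{\|u_n-s_n\|,\|x_n-s_n\|\}\le\|e_n\|$. Moreover, $\|e_{n+1}\|\le q\|e_n\|+b\|R_n\|$ for a constant $q<1$.
\item[(ii)] If $W$ is convex with a $\nu$-Lipschitz gradient and $W_n=\pi W(x_n)+(1-\pi)W(v_n)$, then $W(s_n)\le W_n\le W(s_n)+\nu\|e_n\|^2$ and
\[
W_{n+1}\le W_n-\gamma_n\ip{R_n}{\nabla W(u_n)}+k\gamma_n\|R_n\|^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Convexity gives
\[
W_{n+1}\le\chi W(x_{n+1})+\theta^2\pi W(v_n),\qquad \chi W(u_n)\le\pi W(x_n)+\theta\pi W(v_n).
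\]
Since $1-\pi=(\theta+\theta^2)\pi$, it follows that
\begin{equation}\label{jensen}
W_{n+1}\le W_n+\chi\big(W(x_{n+1})-W(u_n)\big),
\end{equation}
with equality for linear $W$. The linear case is the formula for $s_{n+1}$. The points $u_n$ and $s_n$ lie on the segment $[x_n,v_n]$, and
\[
e_{n+1}=\frac{\theta}{(1+\theta)^2}e_n-\frac{\theta}{1+\theta}\kappa_nR_n .
\]
This proves (i). Part (ii) follows from convexity, \eqref{jensen}, and the descent lemma at $s_n$ and at $u_n$.
\end{proof}

The map $R$ need not be monotone, but it becomes cocoercive after a change of variable. Put $\tau=\rho_g-\rho_f$ and
\[
W(u)=\tfrac12\|u\|^2+\tau\psi(u),\qquad G(u)=\nabla W(u)=u+\tau\prox_f(u).
\]
We have $1+\tau/(1+\rho_f)=(1+\rho_g)/(1+\rho_f)$. So, by Lemma \ref{facts}(ii), $W$ is strongly convex with a $\nu$-Lipschitz gradient, whatever the sign of $\tau$.

\begin{lem}\label{mono}
There are $c>k$ and $\varepsilon>0$ such that, for all $u,u'\in H$,
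\[
\ip{R(u)-R(u')}{G(u)-G(u')}\ge c\|R(u)-R(u')\|^2+\varepsilon\|\prox_f u-\prox_f u'\|^2 .
\]
\end{lem}

\begin{proof}
By Assumption \ref{asm} we can choose $\varepsilon>0$ with
\[
L':=\rho_f+\rho_g-2\varepsilon>L,\qquad c:=1+\frac{3\rho_g-\rho_f}{4}-\frac\varepsilon2>k .
\]
Let $\dot u,\dot y,\dot z,\dot R,\dot h$ be the differences of $u,y,z,R,\nabla h(y)$ between the two points. Lemma \ref{facts}(iii) gives
\[
\ip{\dot h}{\dot z}\le\ip{\dot h}{\dot y+\dot z}-\|\dot h\|^2/L'\le\tfrac{L'}4\|\dot y+\dot z\|^2 .
\]
Add the strong monotonicity inequalities for the two inclusions \eqref{opt}, and use $\dot z=\dot y-\dot R$:
\begin{align*}
\ip{\dot u}{\dot R}&\ge\|\dot R\|^2+\rho_f\|\dot y\|^2+\rho_g\|\dot z\|^2-\tfrac{L'}4\|\dot y+\dot z\|^2\\
&=c\|\dot R\|^2-\tau\ip{\dot y}{\dot R}+\varepsilon\big(\|\dot y\|^2+\|\dot z\|^2\big).\qedhere
\end{align*}
\end{proof}

For $u\in H$, with $y,z$ as in \eqref{yz}, define
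\[
r=y-z-d,\qquad \ell=\ip dr,\qquad w=u-y-\nabla h(y)-d .
\]
Applying \eqref{sep} to $(y,z)$ and to $(y',z)$ gives
\begin{equation}\label{ell}
\ell\ge0,\qquad \ip{d}{y-y'}\le\ell\quad(y'\in\dom f).
\end{equation}
The next lemma gives a merit function for which $r$ is an approximate subgradient.

\begin{lem}\label{merit}
There is $C_0>0$ such that $E(u):=\ip wr-\Phi(y,z)+C_0(\|r\|^2+\ell)$ has the following properties for all $u,u',\xi\in H$.
\begin{enumerate}
\item[(i)] $E(u)\ge\mu\big(\|y-x^*\|^2+\|z-x^*+d\|^2\big)$.
\item[(ii)] $D(w)\le E(u)\le D(\xi)+\ip{w-\xi}{r}+C_0(\|r\|^2+\ell)$.
\item[(iii)] $E(u)-E(u')\le\ip{r}{u-u'}+C(\|r\|^2+\ell)$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{opt}, $\big(w+d+2Ar,\,-w+(1-2A)r\big)\in\partial\Phi(y,z)$. Let $(y',z')\in\dom\Phi$, put $r'=y'-z'-d$, and let $\eta$ be the distance from $(y',z')$ to $(y,z)$. Strong convexity and \eqref{ell} give
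\[
\Phi(y',z')\ge\Phi(y,z)+\ip{w}{r'-r}-\ell-C\|r\|\eta+2\mu\eta^2 .
\]
By Young's inequality, for a suitable $C_0$,
\begin{equation}\label{Elow}
E(u)\ge\ip{w}{r'}-\Phi(y',z')+\mu\eta^2 .
\end{equation}
The choice $(y',z')=(x^*,x^*-d)$ gives (i). Taking the supremum gives the first inequality in (ii), and the second follows from $D(\xi)\ge\ip\xi r-\Phi(y,z)$.

For (iii), let $y',w'$ now be the points associated with $u'$. Apply \eqref{Elow} at $u'$ with the test pair $(y,z)$:
\[
E(u)-E(u')\le\ip{w-w'}{r}+C_0(\|r\|^2+\ell)-\mu\|y-y'\|^2 .
\]
Since $\|(w-w')-(u-u')\|\le(1+L)\|y-y'\|$, Young's inequality finishes the proof.
\end{proof}

Write $r_n,\ell_n,w_n,E_n$ for these quantities at the iterate $u_n$. To remove the drift caused by $d$, let $\hat x_n,\hat v_n,\hat u_n,\hat s_n,\hat e_n$ be the sequences of Lemma \ref{lin} with the same starting points and with input $r_n$ in place of $R_n=r_n+d$. By linearity, and by Lemma \ref{lin}(i) for a constant input, there are scalars $\sigma_n$ such that
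\begin{equation}\label{drift}
u_n=\hat u_n-\sigma_nd,\qquad|\sigma_n-t_n|\le C,\qquad\|x_n+t_nd-\hat x_n\|\le C .
\end{equation}
Put
\[
m_n=\|r_n\|^2+\ell_n+\|\hat e_n\|^2 .
\]
Then $\hat s_{n+1}=\hat s_n-\gamma_nr_n$ and $\|\hat u_n-\hat s_n\|^2\le m_n$. Lemma \ref{merit}(iii) and \eqref{drift} give, for all $n$ and $l$,
\begin{equation}\label{two}
E_n-E_l\le\ip{r_n}{\hat s_n-\hat s_l}-(t_n-t_l)\ell_n+C(m_n+m_l).
\end{equation}
Using this for consecutive indices in both orders, we get
\begin{equation}\label{one}
|E_{n+1}-E_n|\le C(m_n+m_{n+1}).
\end{equation}

The error term in \eqref{two} is too large to give descent in a single step. We therefore work on long time windows. The decrease of $E$ controls the displacement of $\hat s$ over a window, and Lemma \ref{mono} shows that the residuals cannot be large unless this displacement is large.

\begin{lem}\label{key}
We have $\sum_nm_n<\infty$, and for every integer $N\ge1$,
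\begin{equation}\label{keyineq}
NE_N+\sum_{n\ge0}\min\{n,N\}\,m_n\le C\Big(1+\sum_{n<N}E_n\Big).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: polynomial growth and weights.}
Let $V_n$ be the quantity $W_n$ of Lemma \ref{lin}(ii) for the function $W-W(0)-\ip{G(0)}{\cdot}$. Strong convexity gives $\|u_n\|^2\le CV_n$. By Lemma \ref{mono} with $u'=0$, and since $c>k$,
\begin{align*}
V_{n+1}-V_n&\le\gamma_n\big(k\|R_n\|^2-c\|R_n-R(0)\|^2-\ip{R(0)}{G(u_n)-G(0)}\big)\\
&\le C\big(1+\sqrt{V_n}\big).
\end{align*}
Hence $\|u_n\|=O(n)$. It follows that $m_n$, $\|\hat s_n\|$ and, by \eqref{one}, $E_n$ grow at most polynomially.

We regard each sequence $\{\varphi_n\}$ as the step function equal to $\varphi_n$ on $[t_n,t_{n+1})$. Recall that $\chi a\le\gamma_n\le b$. For real numbers $t_*\ge1$, $K\ge0$ and $0<\lambda\le1/t_*$, put
\begin{gather*}
\omega(t)=\Big(1+\frac{\min\{t,K\}}{t_*}\Big)e^{-\lambda t},\qquad I[\varphi]=\int_0^\infty\omega(t)\varphi(t)\,dt,\\
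B=1+\int_0^{K+t_*}E(t)\,dt .
\end{gather*}
All the weighted integrals below are finite by polynomial growth. Until the parameters are fixed in Step 4, the constants $C$ are independent of $t_*,K,\lambda$ and of the window length $T$. Constants $C_T$ may also depend on $T$.

The function $\log\omega$ is $(1/t_*)$-Lipschitz, and $\omega\le2$ on $[0,t_*]$. Thus, for $\varphi\ge0$ and $0\le\zeta\le t_*$,
\begin{equation}\label{shift}
e^{-\zeta/t_*}I[\varphi]-2\int_0^\zeta\varphi\ \le\ I[\varphi(\cdot+\zeta)]\ \le\ 3I[\varphi].
\end{equation}
Moreover, $\omega'\le1/t_*$ on $(0,K)$ and $\omega'\le0$ on $(K,\infty)$. Since $E\ge0$,
\begin{equation}\label{Eshift}
I[E-E(\cdot+\zeta)]=\int_0^\zeta\omega E+\int_\zeta^\infty\big(\omega(t)-\omega(t-\zeta)\big)E(t)\,dt\le3B .
\end{equation}

\emph{Step 2: the displacement.}
Put $\phi_\zeta(t)=\|\hat s(t+\zeta)-\hat s(t)\|^2$. We claim that for $1\le T\le t_*$ and $0\le\zeta\le T$,
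\begin{equation}\label{disp}
I[\phi_\zeta]+\zeta^2I[\ell]\le CT\,I[m]+C_TB .
\end{equation}
Let $t\in[t_i,t_{i+1})$ and $t+\zeta\in[t_j,t_{j+1})$, and put $M=\sum_{n=i}^jm_n$. Multiply \eqref{two}, with $l=i$, by $\gamma_n$ and sum over $i\le n<j$. Since
\[
2\gamma_n\ip{r_n}{\hat s_n-\hat s_i}=\|\hat s_n-\hat s_i\|^2-\|\hat s_{n+1}-\hat s_i\|^2+\gamma_n^2\|r_n\|^2,
\]
we obtain
\[
\tfrac12\phi_\zeta(t)+\sum_{n=i}^{j-1}\gamma_n(t_n-t_i)\ell_n\le\sum_{n=i}^{j-1}\gamma_n(E_i-E_n)+C(M+\zeta m_i).
\]
We replace both sums by integrals. On the left this costs at most $C(M+\zeta m_j)$. On the right it costs at most $b|E_i-E_j|$, which is at most $CM$ by \eqref{one}. Hence
\[
\tfrac12\phi_\zeta(t)+\int_0^\zeta\zeta'\ell(t+\zeta')\,d\zeta'\le\int_0^\zeta\big(E(t)-E(t+\zeta')\big)\,d\zeta'+C(M+\zeta m_i+\zeta m_j).
\]
Here $M\le m(t)+m(t+\zeta)+C\int_t^{t+\zeta}m$. Applying $I$ and using \eqref{shift} and \eqref{Eshift} proves \eqref{disp}.

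\emph{Step 3: the residual.}
Let $T\ge\max\{1,2b\}$ and $t_*\ge T^2$. We claim that
\begin{equation}\label{resid}
I[\|r\|^2]\le CT^{-1/4}I[m]+C_T\big(I[\ell]+B\big).
\end{equation}
Let $t\in[t_i,t_{i+1})$ and $t+T\in[t_j,t_{j+1})$. Then $S:=t_j-t_i$ lies in $[T/2,2T]$, and $j-i\le CT$. Write $\av(\varphi)=S^{-1}\sum_{n=i}^{j-1}\gamma_n\varphi_n$ and
\begin{align*}
\Delta&=\hat s_i-\hat s_j=S\av(r),& P&=m_i+m_j+\frac1T\sum_{n=i}^jm_n,\\
Q&=\|\Delta\|^2+\av\big(\|\hat s-\hat s_i\|^2\big),& \Lambda&=\sum_{n=i}^j\ell_n .
\end{align*}
The letter $Z$ stands for any expression $C(T^{3/4}P+T^{-1/4}Q)+C_T\Lambda$. By \eqref{shift}, $I[P]\le CI[m]$ and $I[\Lambda]\le C_TI[\ell]$. Also $Q\le\phi_T(t)+\frac2T\int_0^T\phi_\zeta(t)\,d\zeta$. So \eqref{disp} gives
\begin{equation}\label{Z}
I[Z]\le CT^{3/4}I[m]+C_T\big(I[\ell]+B\big).
\end{equation}

Put $\hat G_n=\hat u_n+\tau y_n=G(u_n)+\sigma_nd$. For $i\le n,l\le j$, Lemma \ref{mono} gives
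\begin{equation}\label{pair}
c\|r_n-r_l\|^2+\varepsilon\|y_n-y_l\|^2\le\ip{r_n-r_l}{\hat G_n-\hat G_l}+C_T\Lambda .
\end{equation}
We draw two consequences. First, average over $n$ and $l$, and note that $S\|\av(r)\|^2=\|\Delta\|^2/S\le Z$. This gives
\begin{equation}\label{lower}
c\sum_{n=i}^{j-1}\gamma_n\|r_n\|^2\le\sum_{n=i}^{j-1}\gamma_n\ip{r_n}{\hat G_n}-\ip{\av(\hat G)}{\Delta}+Z .
\end{equation}
Second, Young's inequality in \eqref{pair} gives
\[
\|y_n-y_l\|^2\le C\big(T^{1/2}(m_n+m_l)+T^{-1/2}\|\hat s_n-\hat s_l\|^2\big)+C_T\Lambda .
\]
Averaging over $l$, we find
\begin{equation}\label{ydev}
T^{1/4}\|y_n-\av(y)\|^2\le Z\qquad(n=i,j).
\end{equation}

To bound the right side of \eqref{lower}, we freeze the drift at $\sigma=\max_{i\le n\le j}\sigma_n$. Let $\tilde\psi=\psi(\cdot-\sigma d)$ and $Y=\nabla\tilde\psi$. Then $Y(\hat u_n)=\prox_f\big(u_n-(\sigma-\sigma_n)d\big)$. Since $\sigma\ge\sigma_n$, firm nonexpansiveness and \eqref{ell} give
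\begin{equation}\label{frozen}
\|y_n-Y(\hat u_n)\|^2\le(\sigma-\sigma_n)\ip{d}{y_n-Y(\hat u_n)}\le C_T\ell_n\qquad(i\le n\le j).
\end{equation}
The function $\tilde W=\frac12\|\cdot\|^2+\tau\tilde\psi$ differs from a translate of $W$ by an affine function. So Lemma \ref{lin}(ii) applies to $\tilde W$ and the hatted sequences. Sum it over $i\le n<j$. By \eqref{frozen}, replacing $\nabla\tilde W(\hat u_n)$ by $\hat G_n$ in the sum costs at most $P+C_T\Lambda$. Therefore
\[
\sum_{n=i}^{j-1}\gamma_n\ip{r_n}{\hat G_n}\le k\sum_{n=i}^{j-1}\gamma_n\|r_n\|^2+\tilde W(\hat s_i)-\tilde W(\hat s_j)+Z .
\]
Together with \eqref{lower}, this yields
\begin{equation}\label{window}
\begin{aligned}
(c-k)\sum_{n=i}^{j-1}\gamma_n\|r_n\|^2\le{}&\ip{\tfrac12(\hat s_i+\hat s_j)-\av(\hat u)}{\Delta}\\
&+\tau\big[\tilde\psi(\hat s_i)-\tilde\psi(\hat s_j)-\ip{\av(y)}{\Delta}\big]+Z .
\end{aligned}
\end{equation}

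By convexity, the square bracket lies between $\ip{Y(\hat s_j)-\av(y)}{\Delta}$ and $\ip{Y(\hat s_i)-\av(y)}{\Delta}$. We have $\|Y(\hat s_n)-Y(\hat u_n)\|^2\le m_n$. Hence \eqref{ydev} and \eqref{frozen} bound the absolute value of the bracket by
\[
\max_{n=i,j}T^{1/4}\|Y(\hat s_n)-\av(y)\|^2+T^{-1/4}\|\Delta\|^2\le Z .
\]

Next we replace $\av(\hat u)$ by $\frac1T\int_0^T\hat s(t+\zeta)\,d\zeta$. We have $\|\av(\hat u)-\av(\hat s)\|\le C\sqrt P$. The uniform distributions on $[t_i,t_j]$ and on $[t,t+T]$ differ by at most $C/T$ in total variation. The set $\{\hat s_i,\dots,\hat s_j\}$ has diameter at most $\sum_{n=i}^{j-1}\gamma_n\|r_n\|\le CT\sqrt P$. So the replacement costs at most $C\sqrt P\,\|\Delta\|\le Z$.

After it, the first term on the right of \eqref{window} equals
\[
\frac1{2T}\int_0^T\big(\|\hat s(t)-\hat s(t+\zeta)\|^2-\|\hat s(t+T)-\hat s(t+\zeta)\|^2\big)\,d\zeta .
\]
Substitute $T-\zeta$ for $\zeta$ in the second square. Passing from the sum to an integral on the left of \eqref{window} costs at most $Cm_j$. We arrive at
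\[
(c-k)\int_0^T\|r(t+\zeta)\|^2\,d\zeta\le\frac1{2T}\int_0^T\big(\phi_\zeta(t)-\phi_\zeta(t+T-\zeta)\big)\,d\zeta+Z .
\]
The two terms under the last integral are time shifts of each other, so they almost cancel under $I$. Indeed, by \eqref{shift}, \eqref{disp} and $t_*\ge T^2$,
\[
I\big[\phi_\zeta-\phi_\zeta(\cdot+T-\zeta)\big]\le\frac T{t_*}I[\phi_\zeta]+C_T\le CI[m]+C_TB .
\]
By \eqref{shift}, applying $I$ to the left side gives at least $\frac13(c-k)T\,I[\|r\|^2]-C_T$. With \eqref{Z}, this proves \eqref{resid}.

\emph{Step 4: choice of the parameters.}
Lemma \ref{lin}(i) gives $\|\hat e_{n+1}\|^2\le q\|\hat e_n\|^2+C\|r_n\|^2$. Require $qe^{b/t_*}\le(1+q)/2$, multiply by $\omega(t_{n+1})$, and sum. For nonnegative sequences, $I[\varphi]$ is comparable to $\sum_n\omega(t_n)\varphi_n$. So we get $I[\|\hat e\|^2]\le C(1+I[\|r\|^2])$, and \eqref{resid} implies
\[
I[m]\le CT^{-1/4}I[m]+C_T\big(I[\ell]+B\big).
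\]
Fix $T$ with $CT^{-1/4}\le1/2$. Then $I[m]\le C_1(I[\ell]+B)$ for all large $t_*$, with $C_1$ independent of $t_*$.

Now use \eqref{disp} with a second window length $T'$ and with $\zeta=T'$:
\[
I[\ell]\le\frac{C}{T'}I[m]+C_{T'}B .
\]
Fix $T'\ge1$ with $CC_1/T'\le1/2$, and then fix $t_*\ge T'$ large enough for the requirements above. We obtain $I[m]\le CB$, uniformly in $K$ and $\lambda$. Let $\lambda\downarrow0$.

The case $K=0$ gives $\sum m_n<\infty$, so $\{E_n\}$ is bounded by \eqref{one}. The case $K=t_N$ then gives the bound on the sum in \eqref{keyineq}. Finally, \eqref{one} gives $E_N\le E_n+C\sum_{l=n}^Nm_l$ for $n<N$. Summing over $n<N$ gives the bound on $NE_N$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Under Assumption \ref{asm}, the sequences of Algorithm \ref{A1} have the following properties, for every $\theta\ge0$ and all starting points.
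\begin{enumerate}
\item[(i)] $y_n\to x^*$ and $z_n\to x^*-d$ strongly. More precisely, for all large $N$,
\begin{multline*}
\|y_N-x^*\|^2+\|z_N-x^*+d\|^2+\sum_{n\ge N}\big(\|y_n-z_n\|^2-\|d\|^2\big)\\
+\frac{\|x_N+t_Nd\|^2}{N}\le C\Big(\delta(N)+\frac1N\Big).
\end{multline*}
\item[(ii)] If $\Omega\ne\emptyset$, then $\{x_n\}$ converges weakly to a point of $\Gamma_\beta$. If $\Omega=\emptyset$, then $\|x_n\|\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Put $u^\circ=x^*+\nabla h(x^*)+d$. Then $\|w_n-(u_n-u^\circ)\|\le(1+L)\|y_n-x^*\|$. By \eqref{drift}, Lemma \ref{merit}(i) and Young's inequality,
\[
\big|\ip{w_n}{r_n}-\ip{\hat s_n-u^\circ}{r_n}+t_n\ell_n\big|\le\tfrac12E_n+Cm_n .
\]
Write $\Sigma_N=\sum_{n<N}\gamma_nE_n$. Since $\sum m_n<\infty$, we obtain for every $\xi\in H$
\begin{equation}\label{tele}
\sum_{n<N}\gamma_n\big(\ip{w_n-\xi}{r_n}+t_n\ell_n\big)=\tfrac12\|\hat s_0-u^\circ-\xi\|^2-\tfrac12\|\hat s_N-u^\circ-\xi\|^2+\eta_N,
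\end{equation}
where $|\eta_N|\le\frac12\Sigma_N+C$ and $C$ does not depend on $\xi$. Summing the upper bound in Lemma \ref{merit}(ii) and using $\ell_n\ge0$ now gives
\[
\Sigma_N+\|\hat s_N-u^\circ-\xi\|^2\le2t_ND(\xi)+\|\hat s_0-u^\circ-\xi\|^2+C .
\]
Choose the minimizer $\xi$ of Lemma \ref{gap}(i) with $t=N\ge A$. It satisfies $D(\xi)\le\delta(N)$ and $\|\xi\|^2\le4N\delta(N)$. Hence
\begin{equation}\label{sumE}
\Sigma_N+\|\hat s_N\|^2\le C\big(1+N\delta(N)\big).
\end{equation}
By \eqref{keyineq}, it follows that $E_N+\sum_{n\ge N}m_n\le C(\delta(N)+1/N)$. The stated estimate follows from Lemma \ref{merit}(i), the identity $\|y_n-z_n\|^2-\|d\|^2=\|r_n\|^2+2\ell_n$, and the bound $\|x_N+t_Nd-\hat s_N\|\le C$. Its right side tends to $0$ by Lemma \ref{gap}(ii).

(ii) If $d\ne0$, then $\Omega=\emptyset$, and (i) gives $\|x_n\|\to\infty$.

Let $d=0$. The hatted sequences then equal the original ones. Since $e_n\to0$, we have $x_n-s_n\to0$ and $u_n-s_n\to0$. By (i) and Lemma \ref{facts}(i), we may pass to the limit in \eqref{opt} along any weakly convergent subsequence of $\{u_n\}$. So every weak cluster point lies in $\Gamma_\beta$.

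If $\Omega=\emptyset$, there is no such point, and therefore $\|x_n\|\to\infty$. Otherwise let $u^*\in\Gamma_\beta$, so that $\prox_fu^*=x^*$. Lemma \ref{mono} gives
\[
\ip{r_n}{u_n-u^*}\ge\varepsilon\|y_n-x^*\|^2-\tau\ip{r_n}{y_n-x^*}\ge-C\|r_n\|^2 .
\]
Thus $\|s_{n+1}-u^*\|^2\le\|s_n-u^*\|^2+Cm_n$, and $\|s_n-u^*\|$ converges. Lemma \ref{facts}(iv) completes the proof.
\end{proof}

On a feasible problem without stationary points, the penalty gap is also a lower bound.

\begin{thm}\label{exact}
Under Assumption \ref{asm}, suppose that $d=0$ and $\Omega=\emptyset$. Then every run of Algorithm \ref{A1} satisfies
\[
p^*-\frac{\sum_{n<N}\kappa_nF(y_n,z_n)}{\sum_{n<N}\kappa_n}\ \asymp\ \delta(N).
\]
\end{thm}

\begin{proof}
By the definition of $E$, we have $p^*-F(y_n,z_n)=E_n-\ip{w_n}{r_n}+O(m_n)$. Put $X_N=\Sigma_N+\|s_N-u^\circ\|^2$. Then \eqref{tele} with $\xi=0$ gives
\[
\tfrac12X_N-C\le\sum_{n<N}\gamma_n\big(p^*-F(y_n,z_n)\big)\le\tfrac32X_N+C .
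\]
By \eqref{sumE}, $X_N\le C(1+N\delta(N))$. In the other direction, Lemmas \ref{gap}(i) and \ref{merit}(ii), followed by \eqref{keyineq}, give
\[
N\delta(N+A)\le NE_N+\tfrac14\|w_N\|^2\le C(1+X_N).
\]
By Lemma \ref{gap}, $N\delta(N+A)\asymp N\delta(N)\to\infty$, so the additive constants are negligible. Divide by $t_N\asymp N$.
\end{proof}

We turn to the second algorithm.

\begin{alg}[{\cite[Algorithm 2]{YJSY}}]\label{A2}
Take $\beta>0$, $\alpha_n\in[0,1)$ and $x_0,v_0\in H$. For $n\ge0$ compute
\[
\begin{cases}
u_n=(1-\alpha_n)x_n+\alpha_nv_n,\\
y_n,\ z_n,\ x_{n+1}\ \text{as in Algorithm \ref{A1}},\\
v_{n+1}=(1-\alpha_n)v_n+\alpha_nx_n .
\end{cases}
\]
\end{alg}

The case $\alpha_n\equiv0$ is \eqref{UDR}, which is already covered.

\begin{thm}\label{second}
If $0<\inf\alpha_n\le\sup\alpha_n<1$, then Theorems \ref{main} and \ref{exact} hold for Algorithm \ref{A2}, with $t_n=\frac12\sum_{l<n}\kappa_l$.
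\end{thm}

\begin{proof}
Besides Lemma \ref{lin}, the proofs used only that the updates are linear and that $u_n\in[x_n,v_n]$. We verify the lemma with $\pi=\chi=1/2$. For convex $W$ we have $W(u_n)+W(v_{n+1})\le W(x_n)+W(v_n)$, with equality for linear $W$. This is \eqref{jensen}. Finally, $e_{n+1}=(1-2\alpha_n)e_n-\kappa_nR_n$ and $\sup|1-2\alpha_n|<1$.
\end{proof}

\section{Examples}\label{S4}

The first two examples use $H=\bigoplus_{j\ge1}\mathbb R^2$ and the angles $\varphi_j=2^{-j}$. Let $U$ and $V$ be the closed subspaces whose $j$th components are spanned by $(1,0)$ and $(\cos\varphi_j,\sin\varphi_j)$. For $\xi_0\in U$ put
\begin{equation}\label{ex}
f=\iota_U+\tfrac{\rho_f}2\|\cdot\|^2-\ip{\xi_0}{\cdot},\qquad g=\iota_V+\tfrac{\rho_g}2\|\cdot\|^2 .
\end{equation}
Since $U\cap V=\{0\}$, the unique solution of \eqref{P} is $0$. The family is invariant under scaling, so we may take $\beta=1$. Both examples apply to both algorithms.

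\subsection{The rate for the iterates is attained}

Let Assumption \ref{asm} hold, and let $h=0$. For $0<\alpha<1$, let $\xi_0$ have components $(2^{-\alpha j},0)$. Minimizing block by block gives
\[
\delta(t)=\frac14\sum_j\frac{4^{-\alpha j}}{\frac{\rho_f}2+\frac{\rho_gt}{\rho_g+2t}\cos^2\varphi_j+t\sin^2\varphi_j}\asymp\sum_j\frac{4^{-\alpha j}}{1+t4^{-j}}\asymp t^{-\alpha}.
\]
By \eqref{opt}, $\ip wy=\rho_f\|y\|^2-\ip{\xi_0}{y}$ and $\ip{r-w}{z}=\rho_g\|z\|^2$. The linear terms in $E$ therefore cancel, and $E_n\le C(\|y_n\|^2+\|z_n\|^2)$. Lemmas \ref{gap}(i) and \ref{merit}(ii), with \eqref{sumE}, give for $K\ge1$
\[
E_n\ge\delta(Kn+A)-\frac{\|w_n\|^2}{4Kn}\ge\big(C^{-1}K^{-\alpha}-CK^{-1}\big)n^{-\alpha}.
\]
Fix a large $K$. With Theorem \ref{main} we conclude that
\[
\|y_n\|^2+\|z_n\|^2\asymp\delta(n)\asymp n^{-\alpha}.
\]

\subsection{The condition on the moduli is necessary}

Suppose that $\rho_f+\rho_g\le L$, and take \eqref{ex} with $h=\frac{\rho_f+\rho_g}2\|\cdot\|^2$. Let $x_0=v_0=0$. Fix any $\theta\ge0$, or any $\{\alpha_n\}$ as in Theorem \ref{second}, and any $\{\kappa_n\}$ in a compact subset of $(0,\infty)$. We show that $\{y_n\}$ is unbounded for some $\xi_0\in U$.

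First let $\xi_0$ equal $(1,0)$ in one block, of angle $\varphi$, and vanish elsewhere. The iterates stay in this block. Put $u^*=(-1,\cot\varphi)$, $c_f=1/(1+\rho_f)$ and $c_g=1/(1+\rho_g)$. For $u=u^*+\eta$ we have
\[
y=(c_f\eta_1,0),\qquad z=P_V(c_f\eta_1,-c_g\eta_2),
\]
and so
\[
R(u)=\varphi\,(c_g\eta_2,-c_f\eta_1)+O(\varphi^2\|\eta\|).
\]
For small $\varphi$, Lemma \ref{lin}(i) gives $\|u_n-s_n\|\le C\varphi\max_{l\le n}\|s_l-u^*\|$. Hence $\tan\varphi\,(s_n-u^*)$ is an Euler scheme, with steps $\varphi\gamma_n$ and local errors $O(\varphi^2)$, for
\[
\eta'=(-c_g\eta_2,\,c_f\eta_1),\qquad\eta(0)=(0,-1).
\]
Its initial error is $\tan\varphi$. By Gronwall's lemma, it converges to the solution as $\varphi\to0$, uniformly for bounded $\varphi t_n$. The solution has $\eta_1(t)=\sqrt{c_g/c_f}\,\sin(\sqrt{c_fc_g}\,t)$. Thus $\sup_n\|y_n\|\ge\frac12\sqrt{c_fc_g}\cot\varphi$ for small $\varphi$.

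For each $n$, the map $\xi_0\mapsto y_n$ is linear and bounded on $U$. Since $\varphi_j\to0$, the norms of these maps are unbounded. The uniform boundedness principle gives the required $\xi_0$.

\subsection{The relaxation parameter}

Let $H=\mathbb R^2$, $\theta=0$ and $\kappa_n\equiv\kappa$. For three lines $U_1,U_2,U_3$ through $0$, with $U_1\ne U_2$, take
\[
f=\iota_{U_1}+\tfrac{\rho_f}2\|\cdot\|^2,\qquad g=\iota_{U_2}+\tfrac{\rho_g}2\|\cdot\|^2,\qquad h=\tfrac L2\|P_{U_3}\cdot\|^2 .
\]
Then $\Omega=\{0\}$ and $R$ is linear. If $\mathrm{Id}-\kappa R$ has spectral radius above $1$, then $\{y_n-z_n\}$ is unbounded for some $x_0$.

\emph{Equal moduli.} Let $\rho_f=\rho_g=\rho$, and scale so that $\beta=1$. Take unit vectors $e,e'$ with $\ip{e}{e'}=\rho/(2+\rho)$, and let the three lines be spanned by $e$, $e'$ and $e-e'$. For $L=2\rho$ and $u=(1+\rho/2)(e+e')$, formula \eqref{yz} gives $y=e$ and $z=-e'$. So $R$ has the eigenvalue $2/(2+\rho)$. By continuity of the spectral radius, every $\kappa>2+\rho$ leads to divergence for some $L<2\rho$. Thus $2+\beta\rho$ is the largest bound valid for all $L<2\rho$ and all $\theta\ge0$.

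\emph{Unequal moduli.} Let $\rho_f=0$ and $\rho_g>L>0$, and let the lines be spanned by unit vectors $e,e',e''$ at mutual angles $120^\circ$. As $\beta\to\infty$, $R$ tends to the map
\[
u\mapsto\ip{e}{u}\Big(e-\frac{L}{4\rho_g}e'\Big).
\]
This map is not monotone. Hence, for large $\beta$, $\mathrm{Id}-\kappa R$ is not nonexpansive for any $\kappa>0$, although Theorem \ref{main} applies when $\kappa\le3/2$. The limit map has the eigenvalue $1+L/(8\rho_g)$, which tends to $9/8$ as $\rho_g\downarrow L$. So no constant above $16/9$ can replace $3/2$ for all stepsizes. In particular, the range $(0,2)$ of \eqref{old} does not extend to unequal moduli.

\section{Final Remarks}\label{S5}

When $\rho_f+\rho_g>L$, the algorithms of \cite{YJSY} solve every feasible instance of \eqref{P} in the stated parameter range. The existence of a stationary point decides only whether the auxiliary sequence $\{x_n\}$ converges, and it guarantees the order $O(1/n)$ for the squared error.

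Several questions are not settled here. For $\rho_f\le\rho_g$, the best relaxation bound valid for all stepsizes lies between $3/2$ and $16/9$. For $\rho_f>3\rho_g$, Assumption \ref{asm} restricts $\beta$ unless $f$ and $g$ are interchanged. Theorem \ref{exact} concerns averaged objective values, and we have not proved an analogue for the last value. We have also not treated domains whose distance is not attained.

\begin{thebibliography}{99}

\bibitem{ACT} R. Andrews, J. Carpentier, A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BM} H. H. Bauschke, W. M. Moursi, On the Douglas--Rachford algorithm for solving possibly inconsistent optimization problems, arXiv:2106.11547.

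\bibitem{BD} J. P. Boyle, R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, in \emph{Advances in Order Restricted Statistical Inference}, Springer, 1986.

\bibitem{BCKMS} R. S. Burachik, B. I. Caldwell, C. Y. Kaya, W. M. Moursi, M. Saurette, On the Douglas--Rachford and Peaceman--Rachford algorithms in the presence of uniform monotonicity and the absence of minimizers, arXiv:2201.06661.

\bibitem{CHZ} C.-S. Chuang, H. He, Z. Zhang, A unified Douglas--Rachford algorithm for generalized DC programming, \emph{J. Global Optim.} 82 (2022).

\bibitem{DY} D. Davis, W. Yin, A three-operator splitting scheme and its optimization applications, \emph{Set-Valued Var. Anal.} 25 (2017).

\bibitem{DGG} A. Dixit, P. Gautam, S.-M. Grad, Inertial parameterized Douglas--Rachford for generalized DC programming problems, arXiv:2610.11440.

\bibitem{HD} Z. Hu, Q.-L. Dong, A three-operator splitting algorithm with deviations for generalized DC programming, \emph{Appl. Numer. Math.} 191 (2023).

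\bibitem{JJLW} Y. Jiao, Q. Jin, X. Lu, W. Wang, Alternating direction method of multipliers for linear inverse problems, \emph{SIAM J. Numer. Anal.} 54 (2016).

\bibitem{MS} R. D. C. Monteiro, C.-K. Sim, Complexity of the relaxed Peaceman--Rachford splitting method for the sum of two maximal strongly monotone operators, arXiv:1611.03567.

\bibitem{Neu} A. Neubauer, On converse and saturation results for Tikhonov regularization of linear ill-posed problems, \emph{SIAM J. Numer. Anal.} 34 (1997).

\bibitem{NAG} M. Nilsson, A. \AA kerman, P. Giselsson, Extending Douglas--Rachford splitting for convex optimization, preprint, 2025.

\bibitem{PSB} P. Patrinos, L. Stella, A. Bemporad, Douglas--Rachford splitting: complexity estimates and accelerated variants, \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014.

\bibitem{RLY} E. K. Ryu, Y. Liu, W. Yin, Douglas--Rachford splitting and ADMM for pathological convex optimization, arXiv:1801.06618.

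\bibitem{YJSY} Y. Yao, L. O. Jolaoso, Y. Shehu, J.-C. Yao, New Douglas-Rashford splitting algorithms for generalized DC programming with applications in machine learning, arXiv:2404.14800.

\bibitem{ZF} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968).

\end{thebibliography}
\end{document}
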